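# Local and always-on weight transport in recurrent stochastic networks at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a recurrent network of binary stochastic neurons in which every forward synapse is paired with a separate feedback synapse. The weight transport problem asks whether a feedback synapse can learn the value of its partner while seeing only the two neurons that it connects. We show that a differential anti-Hebbian rule does so on every graph and from every initialization, with all synapses learning at once. When the total weight at each neuron is bounded, the mean squared error per synapse is (a) $O(1/t)$ for frozen forward weights, and (b) $O(\nu^{2/3})$ for forward weights that drift adaptively at speed $\nu$. The constants do not depend on the size, degree or mixing time of the network, and no procedure, local or not, attains better rates. As far as we know, this is the first proof of global convergence for a local alignment rule in nonlinear recurrent networks of arbitrary topology.

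## 1 INTRODUCTION

In a physical neural network, the connection from neuron $i$ to neuron $j$ and the connection from $j$ to $i$ are different devices. Backpropagation, Boltzmann machine learning (Ackley et al., 1985) and equilibrium propagation (Scellier and Bengio, 2017) all need the two to have the same weight, although neither device can read the other. This is the *weight transport problem* (Grossberg, 1987). It is a basic obstacle to gradient learning in brains and in analog hardware, where asymmetry biases the gradient and degrades training (Laborieux and Zenke, 2024).

**Prior Work:** Feedback alignment (Lillicrap et al., 2016) keeps the feedback weights random and gives up exact gradients. Kolen and Pollack (1994) apply identical increments and decay to both synapses, so their method cannot follow forward weights that it does not control. Other methods learn the feedback weights during dedicated phases or stimulation protocols (Akrout et al., 2019; Guerguiev et al., 2020; Ernoult et al., 2022), or from covariances in a feedforward network (Ikemoto, 2026).

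Max et al. (2024) remove the phases in layered rate networks. Their feedback weights converge to a data-dependent rescaling of the transposed forward weights, and they remark that no fully online remedy for this misalignment is known.

Closest to our work is the spike-based alignment rule of Gierlich et al. (2025). We owe to them the idea that anti-Hebbian timing statistics expose and correct weight asymmetry. To our knowledge, their analysis concerns an isolated pair of neurons, and larger networks are studied by simulation.

**Recurrent networks:** A large recurrent network differs from a pair in two ways. First, the timing between two neurons depends on all other synapses, which are themselves misaligned and changing. Second, the network may need time exponential in its size to mix. Finite-time bounds for stochastic approximation depend on mixing or hitting times (Chen and Maguluri, 2026; Singh et al., 2026), and they presuppose a stable averaged dynamics. Algorithms that learn graphical models from Glauber trajectories do avoid mixing (Bresler et al., 2018; Gaitonde et al., 2025), but they observe a fixed symmetric model from the outside.

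This article solves the problem for binary stochastic neurons, the model that underlies the Boltzmann machine. We prove that a memoryless local rule reaches the true forward weights at the minimax rate, in a time that does not grow with the number of neurons. The rule also tracks forward weights that are being trained, and tolerates changing inputs.

Section 2 states the model and Theorems 2.1–2.4. Section 3 introduces the free energy on which the analysis rests. Section 4 derives the theorems, Section 5 proves the lemmas, and Section 6 discusses extensions and limitations.

## 2 MAIN RESULTS

Consider a graph with $n$ neurons, $m$ edges, degrees $d_i\ge1$ and maximum degree $d$. Note that $n\le 2m$. Orient the edges arbitrarily, and let $E$ be the resulting set of ordered pairs. An edge $(i,j)\in E$ carries a *forward* weight $F_{ij}$ from $i$ to $j$ and a *feedback* weight $B_{ij}$ from $j$ to $i$. The weight matrix $W$ has entries $W_{ji}=F_{ij}$ and $W_{ij}=B_{ij}$, and is zero elsewhere.

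The state $x\in\{\pm1\}^n$ evolves in continuous time, one flip at a time. Given an external input $b$, neuron $i$ flips at rate

$$\lambda_i=a_i(h_i)\,e^{-x_ih_i},\qquad h_i=b_i+\sum_jW_{ij}x_j. \tag{1}$$

The choice $a_i(h)=1/(2\cosh h)$ gives Glauber dynamics, and $a_i(h)=e^{-|h|}$ gives Metropolis dynamics. The choice $a_i(h)=e^{h}$ gives a spiking neuron that fires at rate $e^{2h}$ and stays active for an exponential time. When $B=F$, each of these samples from a Boltzmann distribution.

**Weight Transport:** The feedback synapse on $(i,j)$ sees only $x_i$, $x_j$ and its own value. The aim is to make

$$\mathrm{err}(t)=\frac1m\,\mathbb E\|B(t)-F(t)\|^2$$

small. Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices.

Equal-time correlations do not suffice. Suppose that a rule $\dot B_{12}=f(x_1,x_2,B_{12})$ has zero stationary drift in every aligned triangle. For $b_3=0$, the stationary law of $(x_1,x_2)$ is proportional to $\exp((B_{12}+J)x_1x_2+b_1x_1+b_2x_2)$, where $\tanh J=\tanh F_{13}\tanh F_{23}$. For fixed $B_{12}$ these laws fill an open subset of the simplex, which forces $f(\cdot,\cdot,B_{12})=0$. We therefore use the order in which neurons flip.

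### 2.1 Differential Anti-Hebbian Rule

Let $w$ be a bound on the forward weights, and let $\Pi_a$ denote clipping to $[-a,a]$. Whenever $x_i$ changes, by $\Delta x_i=\pm2$, each feedback synapse onto $i$ performs

$$B_{ij}\leftarrow\Pi_{2w}\big(B_{ij}-g_{ij}\,\eta_t\,x_j\,\Delta x_i\big). \tag{2}$$

Here $\eta_t$ is the learning rate and $g_{ij}$ is an unknown gain of the device. The synapse weakens when its target switches to agree with its source, and strengthens when the target switches to disagree. Rules of this form were studied by Xie and Seung (2000) for stabilizing persistent activity.

We consider two settings.

(i) **Frozen:** The forward weights and the input are constant in time.

(ii) **Drifting:** The forward weights are Lipschitz in time, with a deterministic Lipschitz constant. We write $\nu_t^2=\mathbb E\|\dot F(t)\|^2/m$ and $\nu=\sup_t\nu_t$. The input may switch at times $\tau,2\tau,\dots$, where $\tau=\infty$ is allowed. Both $F$ and $b$ may depend arbitrarily on the past of the whole system.

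### 2.2 Guarantees

We assume that, for some $K\ge1$:

- **Weights:** $|F_{ij}(t)|\le w$, $\ |B_{ij}(0)|\le2w$, $\ dw\le K$ and $1/K\le g_{ij}\le1$.
- **Neurons:** $\log a_i$ is 1-Lipschitz and $|\log a_i(0)|\le K$.
- **Inputs:** $b(t)$ lies in a fixed set of at most $e^{Kn}$ vectors in $[-K,K]^n$.

The initial state is arbitrary. Since $K$ may be any constant, the assumptions include low-temperature ferromagnets on expanders, whose mixing time is exponential in $n$.

The symbols $c,C,\alpha,\kappa$ denote positive constants that depend only on $K$, and $c,C$ may change from line to line. Put

$$\ell=\log(3+1/w),\qquad \eta_*=\frac{w^2}{250K^2\ell}.$$

**Theorem 2.1** (*frozen* – squared error). *In setting (i), let $\eta_t=\eta_*/(1+\alpha\eta_*t)$, with $\alpha$ as in Proposition 1. Then $\mathrm{err}(t)\le C/t$ for all $t\ge\sqrt\ell/\eta_*$.*

**Theorem 2.2** (*drifting* – squared error). *In setting (ii), let $\eta_t=\eta\le\eta_*$ be constant. Then, for all $t\ge0$,*

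$$\mathrm{err}(t)\le C\Big[e^{-c\eta t}\,\mathrm{err}(0)+\eta+\frac{\nu^2}{\eta^2}+\frac{n}{m\tau}\Big].$$

For a constant input and $\nu^{2/3}\le\eta_*$, the choice $\eta=\nu^{2/3}$ gives a limiting error of $O(\nu^{2/3})$. The misalignment caused by changing inputs vanishes as the presentation time $\tau$ grows, whatever the inputs are.

**Theorem 2.3** (lower bound). *Fix any graph and a constant input. Consider any procedure that sets $B(s)\in[-2w,2w]^m$ from the past states of all neurons and from independent randomness, with initial conditions that do not depend on $F$. For all $t>0$ and $\nu\ge0$ there are deterministic forward weights, with $|F_{ij}|\le w$ and $|\dot F_{ij}|\le\nu$, for which*

$$\mathrm{err}(t)\ge c\,\min\{w^2,\ 1/t+\nu^{2/3}\}.$$

Thus locality costs only a constant factor. The burn-in of Theorem 2.1 exceeds the necessary time, of order $w^{-2}$, by a factor $O(\ell^{3/2})$.

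Our last theorem couples the rule to training. Let $F=\phi(\theta)$, where $\phi$ is a 1-Lipschitz map into $[-w,w]^m$, and let $\mathcal L(\theta)\ge0$ be a $C^1$ loss. Let $G(\theta,B)$ be a bounded Lipschitz update direction such that

$$\|G(\theta,B)-\nabla\mathcal L(\theta)\|\le\Lambda\|B-\phi(\theta)\|.$$

An example is backpropagation through a smooth network, with $B$ used in the backward pass.

**Theorem 2.4** (training). *Let $\eta\le\eta_*$ be constant, and let $\dot\theta=-\mu G(\theta,B)$ with $\mu=c\eta/\Lambda$. Then*

$$\frac1T\int_0^T\mathbb E\|\nabla\mathcal L(\theta_t)\|^2dt\le C\Big[\frac{\Lambda\mathcal L(\theta_0)+\Lambda^2mw^2}{\eta T}+\Lambda^2\Big(m\eta+\frac n\tau\Big)\Big].$$

The ratio of the two learning rates stays fixed as $\eta\to0$. With $\eta$ and $1/\tau$ of order $T^{-1/2}$, the bound decays as $T^{-1/2}$.

## 3 FREE ENERGY BASED ANALYSIS OF THE RULE

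The analysis treats neurons and synapses as one physical system. An asymmetric network has no energy function, but under Eq. 2 the joint system has one. We show that its free energy is dissipated at a rate proportional to the misalignment, however far the neurons are from stationarity. Entropy dissipation is a classical tool (Schnakenberg, 1976), and Liu et al. (2024) use it as a substitute for mixing in reversible chains.

In this section $\eta=\eta_t$ is any $C^1$ schedule with

$$0<\eta\le\eta_*,\qquad 0\le-\dot\eta\le\alpha\eta^2, \tag{3}$$

where $\alpha\le1$. Both of our schedules qualify. Note that $\eta d^2\le1$ and $c\le\lambda_i\le C$.

**Removing the clipping:** At a flip of $i$ at time $s$, let $\delta_{ij}(s)$ be the unclipped value in Eq. 2 minus the clipped value. Define

$$r_{ij}(t)=\sum_{s\le t}e^{-(t-s)}\delta_{ij}(s),\qquad \bar r_{ij}(t)=\sum_{s\le t}e^{-(t-s)}|\delta_{ij}(s)|,\qquad q=B+r.$$

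At a flip of $i$ from state $x$, the variable $q_{ij}$ jumps by exactly $2g_{ij}\eta x_ix_j$. Between flips, $\dot q=-r$.

**Lemma 3.1** (clipping). *We have $\mathbb E\bar r_{ij}^2\le C\eta^2$. Moreover, $r_{ij}(q_{ij}-F_{ij})\ge w\bar r_{ij}-R_{ij}$, where $R_{ij}\ge0$ and $\mathbb ER_{ij}\le C\eta^2$.*

Hence $Y=\mathbb E\|q-F\|^2$ satisfies

$$Y\le2m\,\mathrm{err}+Cm\eta^2,\qquad m\,\mathrm{err}\le2Y+Cm\eta^2. \tag{4}$$

**Energy:** Define

$$H=-b\cdot x-\sum_{(i,j)\in E}F_{ij}x_ix_j+\sum_{(i,j)\in E}\frac{(q_{ij}-F_{ij})^2}{2g_{ij}\eta}.$$

Expanding the square shows that a flip of $i$ changes $H$ by

$$\Delta_iH=2x_ih_i+2\sum_{j:(i,j)\in E}(x_ix_jr_{ij}+g_{ij}\eta). \tag{5}$$

Up to a small remainder, this is the change $2x_ih_i$ to which the rates in Eq. 1 respond, even though $W$ is asymmetric.

**Entropy:** The weights need not have a density, so we smooth them. The noise appears only in the analysis, a device also used by Neu et al. (2021). Let $\gamma,\gamma'\in\mathbb R^m$ be independent standard Gaussian vectors, independent of the whole process. Put

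$$\tilde q=q+\sqrt\eta\,\gamma,\qquad\tilde F=F+\sqrt\eta\,\gamma',\qquad Z=(x,b,\tilde q,\tilde F).$$

Let $p=p_t$ be the density of $Z$ with respect to counting measure times Lebesgue measure, and let $\mathsf h$ denote the corresponding entropy. A flip of $i$ sends $Z$ to $T_iZ$, where $T_i$ negates $x_i$ and adds $2g_{ij}\eta x_ix_j$ to $\tilde q_{ij}$ for each $(i,j)\in E$. The map $T_i$ is a measure-preserving involution. The free energy is

$$\Psi=\mathbb EH-S,\qquad S=\mathsf h(x,b,\tilde q\mid\tilde F)-\frac m2\log(2\pi e\eta).$$

We need two properties of $\Psi$. The first is that it measures the error.

**Lemma 3.2** (size). $\ \dfrac{Y}{4\eta}-Cm\le\Psi\le\dfrac{KY}{2\eta}+Cm.$

The second is that it decreases while the error is large. Write $\xi=\mathbb E[\gamma\mid Z]$, $\xi'=\mathbb E[\gamma'\mid Z]$ and $\xi''=\mathbb E[\gamma'\mid\tilde F]$.

**Lemma 3.3** (balance). *The oscillation of $\Psi$ at each switching time is at most $3Kn$. At all other positive times $\Psi$ is locally absolutely continuous, and $\dot\Psi=J_1+J_2+J_3+J_4$ almost everywhere, where*

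$$\begin{aligned}
J_1&=\sum_i\mathbb E\,\lambda_i\Big[\Delta_iH+\log\frac{p(T_iZ)}{p(Z)}\Big],\\
J_2&=\sum_{(i,j)\in E}\mathbb E\,r_{ij}\Big[\frac{\xi_{ij}}{\sqrt\eta}-\frac{q_{ij}-F_{ij}}{g_{ij}\eta}\Big],\\
J_3&=-\sum_{(i,j)\in E}\mathbb E\,\dot F_{ij}\Big[x_ix_j+\frac{q_{ij}-F_{ij}}{g_{ij}\eta}+\frac{\xi'_{ij}-\xi''_{ij}}{\sqrt\eta}\Big],\\
J_4&=-\frac{\dot\eta}{2\eta}\,\mathbb E\Big[\sum_{(i,j)\in E}\frac{(q_{ij}-F_{ij})^2}{g_{ij}\eta}+\|\xi\|^2+\|\xi'\|^2-\|\xi''\|^2-m\Big].
\end{aligned}$$

The four terms come from the flips, the clipping, the drift of $F$ and the schedule. The flips are controlled by the following deterministic inequality. It holds at every state $x$, which is why no mixing is needed.

**Lemma 3.4** (certificate). *Let $W$ range over matrices supported on the edges of the graph, in both directions, with entries in $[-3w,3w]$. Let $b\in[-K,K]^n$. There are $\kappa\in(0,1]$ and functions $u_i(x,W,b)$ such that:*

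*(a) $|u_i|\le1$, and $u_i$ is negated when $x_i$ is flipped;*

*(b) $|u_i(x,W,b)-u_i(x,W',b)|\le C\sum_{k,l}|W_{kl}-W'_{kl}|$;*

*(c) $\sum_i\lambda_i(u_i+u_i^2)\le-\kappa\|W-W^T\|^2$ for every $x$, with $\lambda_i$ given by Eq. 1.*

**Lemma 3.5** (dissipation). *We have $J_1\le-\kappa Y+Cm\eta$ and $J_2\le Cm\eta$.*

**Proposition 1.** *Let $\alpha=\kappa/(2K)$ in Eq. 3. For almost every $t$,*

$$\dot\Psi\le-\frac\kappa2Y+Cm\Big(\eta+\frac{\nu_t^2}{\eta^2}\Big), \tag{6}$$

*and consequently*

$$\dot\Psi\le-2\alpha\eta\Psi+Cm\Big(\eta+\frac{\nu_t^2}{\eta^2}\Big). \tag{7}$$

*Proof.* Each of $\xi,\xi',\xi''$ has mean squared norm at most $m$. By the Cauchy–Schwarz and Young inequalities,

$$J_3\le\sqrt m\,\nu_t\Big(\sqrt m+\frac{K\sqrt Y}{\eta}+2\sqrt{\frac m\eta}\Big)\le\frac\kappa4Y+Cm\Big(\eta+\frac{\nu_t^2}{\eta^2}\Big).$$

By Eq. 3, $J_4\le\frac{\alpha\eta}2(KY/\eta+m)\le\frac\kappa4Y+m\eta$. Adding the bounds of Lemma 3.5 gives Eq. 6. The upper bound in Lemma 3.2 then gives Eq. 7. ∎

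## 4 PROOF OF MAIN THEOREMS

The function $\mathrm{err}$ is continuous at $0$. Lemma 3.2 and Eq. 4 therefore give

$$\limsup_{t\downarrow0}\Psi_t\le Cm\Big(\frac{\mathrm{err}(0)}{\eta_0}+1\Big),\qquad \mathrm{err}(t)\le\frac{8\eta_t\Psi_t}{m}+C\eta_t. \tag{8}$$

Note also that $\mathrm{err}(0)\le9w^2$.

*Proof of Theorem 2.1.* Here $\nu=0$, there are no switches, and $\exp(-2\alpha\int_0^t\eta)=(1+\alpha\eta_*t)^{-2}$. Applying Grönwall's inequality to Eq. 7 gives

$$\Psi_t\le Cm\ell\,(1+\alpha\eta_*t)^{-2}+Cm.$$

For $t\ge\sqrt\ell/\eta_*$ this is at most $Cm$. By Eq. 8, $\mathrm{err}(t)\le C\eta_t\le C/(\alpha t)$. ∎

*Proof of Theorem 2.2.* Apply Grönwall's inequality between switching times, and add the oscillations from Lemma 3.3. This gives

$$\Psi_t\le Cm\,e^{-2\alpha\eta t}\frac{\mathrm{err}(0)}\eta+Cm\Big(1+\frac{\nu^2}{\eta^3}\Big)+3Kn\sum_{k\ge1:\,k\tau\le t}e^{-2\alpha\eta(t-k\tau)}.$$

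The last sum is at most $1+1/(2\alpha\eta\tau)$. The claim follows from Eq. 8 and $n\le2m$. ∎

*Proof of Theorem 2.3.* We use Assouad's method. Let $F_{ij}(s)=\sigma_{ij}f(s)$, where $\sigma\in\{\pm1\}^E$ and $0\le f\le w$. Condition on the randomness of the procedure, and suppose that $\sigma$ and $\sigma'$ differ only at $(i,j)$.

On any given history, only the rate of neuron $j$ differs between the two models, and its two fields differ by $2f(s)$. By the likelihood formula for point processes (Brémaud, 1981), the Kullback–Leibler divergence between the laws of the trajectories on $[0,t]$ is

$$\mathbb E\int_0^t\Big[\lambda_j\log\frac{\lambda_j}{\lambda'_j}-\lambda_j+\lambda'_j\Big]ds\le C\int_0^tf(s)^2ds. \tag{9}$$

If the right side is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. The two mean squared errors on the edge $(i,j)$ then sum to at least $f(t)^2/2$. Averaging over $\sigma$ and over edges shows that $\mathrm{err}(t)\ge f(t)^2/4$ for some $\sigma$.

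For small $c$, two choices of $f$ meet this condition. The first is $f\equiv\min\{w,c/\sqrt t\}$. The second, for $\nu>0$, is $f(s)=(f_0-\nu(t-s))_+$ on $[0,t]$, with $f_0=\min\{w,c\nu^{1/3}\}$, for which $\int_0^tf^2\le f_0^3/(3\nu)$. The better of the two proves the claim. ∎

*Proof of Theorem 2.4.* Let $I=\int_0^T\mathbb E\|B-F\|^2dt$ and $Q=\int_0^T\mathbb E\|G\|^2dt$. We have $\|\dot F\|\le\mu\|G\|$, $\Psi_T\ge-Cm$ and $\eta\le w^2$. Integrating Eq. 6 and using Eqs. 4 and 8, we obtain a constant $C_1=C_1(K)$ such that

$$I\le C_1\Big(\frac{mw^2}\eta+m\eta T+\frac{nT}\tau+\frac{\mu^2}{\eta^2}Q\Big).$$

On the other hand, $\frac d{dt}\mathcal L=-\frac\mu2\big(\|\nabla\mathcal L\|^2+\|G\|^2-\|G-\nabla\mathcal L\|^2\big)$. Hence

$$\int_0^T\mathbb E\|\nabla\mathcal L\|^2dt+Q\le\frac{2\mathcal L(\theta_0)}\mu+\Lambda^2I.$$

For $\mu=\eta/(\Lambda\sqrt{C_1})$ the terms in $Q$ cancel, and the claim follows. ∎

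## 5 PROOFS OF THE FREE ENERGY LEMMAS

We begin with the certificate. It is built from the interaction screening weights $e^{-x_ih_i}$ of Vuffray et al. (2016). Its second step is a pointwise analogue of the variance bound for the pseudolikelihood score in Chatterjee (2007), and is what removes the dependence on the degree.

*Proof of Lemma 3.4.* Let $A=W-W^T$. The absolute row and column sums of $W$ are at most $3K$, and those of $A$ are at most $6K$. By the Schur test, the same numbers bound the operator norms of these matrices and of their entrywise absolute values. Also $|h_i|\le4K$. Define

$$s_i=x_ie^{-x_ih_i},\qquad s_j^{(i)}=s_j\,e^{W_{ji}x_ix_j}\quad(j\ne i),\qquad y_i=\sum_{j\ne i}A_{ij}s_j^{(i)}.$$

The extra factor in $s_j^{(i)}$ cancels the contribution of $x_i$ to $h_j$. Hence $y_i$ does not depend on $x_i$. All these quantities are bounded by $C$.

*Step 1: the linear term.* Since $A$ is antisymmetric,

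$$s\cdot y=\sum_{i<j}A_{ij}\,s_is_j\big(e^{W_{ji}x_ix_j}-e^{W_{ij}x_ix_j}\big).$$

By the mean value theorem, the bracket equals $-x_ix_jA_{ij}e^{\zeta}$ for some $|\zeta|\le3K$. Since $x_ix_js_is_j\ge e^{-8K}$, we get

$$s\cdot y\le-\kappa_1\|A\|^2,\qquad\kappa_1=\tfrac12e^{-11K}. \tag{10}$$

*Step 2: a correction that pays for $\|y\|^2$.* Let $y_i^{(j)}$ be the average of $y_i$ over the two values of $x_j$, and put $z_j=\sum_iA_{ij}y_i^{(j)}$. Then $z_j$ does not depend on $x_j$, and $|z_j|\le C$.

Flipping $x_j$ changes $s_j^{(i)}$ by at most $C$, and changes $s_k^{(i)}$ by at most $C|W_{kj}|$ for $k\ne j$. Therefore

$$|y_i-y_i^{(j)}|\le CM_{ij},\qquad M_{ij}=|A_{ij}|+\sum_k|A_{ik}||W_{kj}|,\qquad\|M\|\le(1+3K)\|A\|.$$

It follows that $z=A^Ty+\rho$, where $|\rho_j|\le C$ and

$$\sum_j|\rho_j|\le C\sum_{i,j}|A_{ij}|M_{ij}\le C\|A\|^2.$$

In particular $\|\rho\|^2\le C\|A\|^2$. Next,

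$$|(As)_i-y_i|\le C\sum_j|A_{ij}||W_{ji}|\le C\Big(\sum_jA_{ij}^2\Big)^{1/2},$$

so $\|As-y\|^2\le C\|A\|^2$. Now $s\cdot z=(As)\cdot y+s\cdot\rho$, and $(As)\cdot y\ge\frac12\|y\|^2-\frac12\|As-y\|^2$. We obtain

$$s\cdot z\ge\tfrac12\|y\|^2-C\|A\|^2,\qquad\|z\|^2\le C\big(\|y\|^2+\|A\|^2\big). \tag{11}$$

*Step 3: the certificate.* For constants $\beta,\epsilon\in(0,1]$, put

$$u_i=\frac{\epsilon\,x_i\,(y_i-\beta z_i)}{a_i(h_i)}.$$

Then $\lambda_iu_i=\epsilon s_i(y_i-\beta z_i)$. By Eqs. 10 and 11,

$$\sum_i\lambda_i(u_i+u_i^2)\le-\epsilon\Big[(\kappa_1-C\beta)\|A\|^2+\frac\beta2\|y\|^2\Big]+C\epsilon^2\big(\|y\|^2+\|A\|^2\big).$$

Choose $\beta$ so that $C\beta\le\kappa_1/2$, and then choose $\epsilon$ small. This gives $|u_i|\le1$ and (c), with $\kappa=\epsilon\kappa_1/4$. None of $y_i,z_i,h_i$ depends on $x_i$, which proves (a).

For (b), change one entry of $W$ by $\chi$. Every $h_j$ and every $s_j^{(i)}$ changes by at most $C|\chi|$. Each row and each column of $A$ changes in at most one entry, by $|\chi|$. Since the absolute row and column sums of $A$ are bounded, every $y_i$ changes by at most $C|\chi|$. The same then holds for every $z_j$ and every $u_i$. ∎

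The next lemma shows that the smoothing noise rarely crosses the margin between $w$ and $2w$.

**Lemma 5.1.** *Let $X$ be a standard Gaussian variable or a conditional expectation of one. For $\eta\le\eta_*$, we have $\big\|(\sqrt\eta|X|-w)_+\big\|_{L^2}\le8\eta$.*

*Proof.* Let $k=2+2\ell\le4\ell$. We have $\|X\|_{L^{2k}}\le\sqrt{2k}$, and $(v-w)_+\le v^k/w^{k-1}$ for $v\ge0$. The norm is therefore at most

$$w\Big(\frac{2k\eta}{w^2}\Big)^{1+\ell}\le\frac{8\ell\eta}{w}\,e^{-2\ell}\le8\eta.$$

Here we used $2k\eta/w^2\le8/250\le e^{-2}$, $\ \ell\le e^\ell$ and $1/w\le e^\ell$. ∎

*Proof of Lemma 3.1.* Eq. 3 gives $\eta_s\le(1+t-s)\eta_t$ for $s\le t$. Let $N_k$ be the number of flips of $i$ in $(t-k,t]$. The rates are bounded, so $\mathbb EN_k^2\le Ck^2$. Put

$$R_{ij}=\sum_{s\le t}e^{-(t-s)}|\delta_{ij}(s)|\,|B_{ij}(t)-B_{ij}(s)|.$$

Both $|\delta_{ij}(s)|$ and the jump of $B_{ij}$ at time $s$ are at most $2\eta_s$ in size. Grouping the flips according to $t-s\in[k-1,k)$ gives

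$$\bar r_{ij}\le\sum_{k\ge1}e^{1-k}\,2\eta_t(1+k)N_k,\qquad R_{ij}\le\sum_{k\ge1}e^{1-k}\big(2\eta_t(1+k)N_k\big)^2.$$

Both moment bounds follow.

If $\delta_{ij}(s)\ne0$, then $B_{ij}(s)=2w\,\mathrm{sign}\,\delta_{ij}(s)$ just after the flip. Since $|F_{ij}(t)|\le w$,

$$\delta_{ij}(s)\big(B_{ij}(t)-F_{ij}(t)\big)\ge|\delta_{ij}(s)|\big(w-|B_{ij}(t)-B_{ij}(s)|\big).$$

Summing with weights $e^{-(t-s)}$ gives $r_{ij}(B_{ij}-F_{ij})\ge w\bar r_{ij}-R_{ij}$. Replacing $B_{ij}$ by $q_{ij}$ adds $r_{ij}^2\ge0$ to the left side. ∎

*Proof of Lemma 3.2.* The first two terms of $H$ are bounded in absolute value by $Kn+wm\le Cm$. The mean of the third lies between $Y/(2\eta)$ and $KY/(2\eta)$. It remains to show that $0\le S\le Y/(4\eta)+Cm$.

Discrete entropy is nonnegative, and conditioning reduces entropy. Hence

$$\mathsf h(x,b,\tilde q\mid\tilde F)\ge\mathsf h(\tilde q\mid x,b,\tilde F,q)=\frac m2\log(2\pi e\eta),$$

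so $S\ge0$. For the upper bound, $\mathsf h(x,b)\le(\log2+K)n$ and $\mathsf h(\tilde q\mid\tilde F)\le\sum_E\mathsf h(\tilde q_{ij}-\tilde F_{ij})$. Gaussians maximize entropy for a given second moment, so

$$S\le Cn+\sum_{(i,j)\in E}\frac12\log\Big(2+\frac{\mathbb E(q_{ij}-F_{ij})^2}\eta\Big)\le Cm+\frac Y{4\eta}.\qquad∎$$

*Proof of Lemma 3.5.* We first bound $J_2$. By Lemma 3.1 and $1/K\le g_{ij}\le1$,

$$J_2\le\frac1\eta\sum_{(i,j)\in E}\mathbb E\Big[\bar r_{ij}\big(\sqrt\eta|\xi_{ij}|-w\big)_++KR_{ij}\Big].$$

By Cauchy–Schwarz and Lemmas 3.1 and 5.1, this is at most $Cm\eta$. We bound $J_1$ in three steps.

*Step 1: smoothed weights.* Let $\hat W$ be the matrix with feedback entries $\Pi_{3w}\tilde q_{ij}$ and forward entries $\Pi_{3w}\tilde F_{ij}$. Let $\hat h_i,\hat\lambda_i,\hat u_i$ be the values of $h_i,\lambda_i,u_i$ at $(x,\hat W,b)$. All of these are functions of $Z$.

Write $\hat W=W+\sqrt\eta\,\Gamma+D$, where $\Gamma$ holds the entries of $\gamma$ and $\gamma'$. A feedback entry of $D$ is bounded in size by $2|r_{ij}|+(\sqrt\eta|\gamma_{ij}|-w)_+$, and a forward entry by $(\sqrt\eta|\gamma'_{ij}|-w)_+$. By Lemmas 3.1 and 5.1, every entry of $D$ has $L^2$ norm at most $C\eta$. Hence $\|(Dx)_i\|_{L^2}\le C\eta d_i$.

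Conditionally on the process, $(\Gamma x)_i$ is centered with variance $d_i$. Using $\eta d_i\le1$ and Eq. 4, we obtain

$$\big|\mathbb E\,\lambda_ix_i(h_i-\hat h_i)\big|\le C\eta d_i,\qquad\mathbb E(\lambda_i-\hat\lambda_i)^2\le C\eta d_i, \tag{12}$$

$$\mathbb E\|\hat W-\hat W^T\|^2\ge\tfrac12\mathbb E\|W-W^T\|^2-Cm\eta\ge\tfrac12Y-Cm\eta. \tag{13}$$

*Step 2: removing the density.* We use the variational device of Donsker and Varadhan (1975). Let $\psi_i(Z)=\hat\lambda_ie^{\hat u_i}$, and apply $\log v\le v-1$ to

$$v=\frac{p(T_iZ)\,\psi_i(T_iZ)}{p(Z)\,\lambda_i}.$$

Since $T_i$ preserves the reference measure, $\mathbb E[\lambda_iv]=\int(p\psi_i)\circ T_i=\mathbb E\psi_i(Z)$. Therefore

$$\mathbb E\,\lambda_i\log\frac{p(T_iZ)}{p(Z)}\le\mathbb E\Big[\psi_i(Z)-\lambda_i+\lambda_i\log\frac{\lambda_i}{\psi_i(T_iZ)}\Big]. \tag{14}$$

The map $T_i$ flips $x_i$ and changes the entries of $\hat W$ by at most $2\eta d_i$ in total. By Eq. 1 and Lemma 3.4(a,b),

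$$\log\psi_i(T_iZ)\ge\log\hat\lambda_i+2x_i\hat h_i-\hat u_i-C\eta d_i.$$

Insert this in Eq. 14 and add $\mathbb E\lambda_i\Delta_iH$. The remainder in Eq. 5 contributes at most $C\eta d_i$, by Lemma 3.1. The term $2\lambda_ix_i(h_i-\hat h_i)$ also contributes at most $C\eta d_i$, by Eq. 12. So the $i$-th term of $J_1$ is at most

$$\mathbb E\Big[\Big(\hat\lambda_i-\lambda_i+\lambda_i\log\frac{\lambda_i}{\hat\lambda_i}\Big)+\hat\lambda_i(e^{\hat u_i}-1)+\lambda_i\hat u_i\Big]+C\eta d_i.$$

*Step 3: applying the certificate.* Since $|\hat u_i|\le1$, the three terms in the expectation are bounded, in order, by

$$\frac{(\lambda_i-\hat\lambda_i)^2}{\hat\lambda_i},\qquad\hat\lambda_i(\hat u_i+\hat u_i^2),\qquad\hat\lambda_i(\hat u_i+\hat u_i^2)+\frac{(\lambda_i-\hat\lambda_i)^2}{4\hat\lambda_i}.$$

Sum over $i$, and use $\sum_id_i=2m$, Eq. 12, Lemma 3.4(c) and Eq. 13. This yields

$$J_1\le-2\kappa\,\mathbb E\|\hat W-\hat W^T\|^2+Cm\eta\le-\kappa Y+Cm\eta.\qquad∎$$

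Lemma 3.3 is proved in the Appendix.

## 6 EXTENSIONS AND PATH FORWARD

We showed that a feedback synapse that watches only its own two neurons learns its forward partner as fast, up to constants, as an observer of the entire network. We close with the scope of this result.

**Imperfect neurons:** Suppose that the true flip rates are adapted processes $\lambda_i'$ within a factor $e^K$ of those in Eq. 1. Apart from boundedness, the form of the true rates enters the proof only through the second bound in Eq. 12. Theorem 2.2 therefore holds with the additional term $\sup_t\frac1m\sum_i\mathbb E(\lambda_i'-\lambda_i)^2$.

**Dependence on $K$:** Our constants are exponential in $K$, and some such dependence is necessary. Take Glauber neurons with $b_i=K$ and $dw\le K/4$, so that $h_j\ge K/2$. The integrand in Eq. 9 is at most the divergence between Bernoulli variables with means $\lambda_j$ and $\lambda_j'$, which is at most $8e^{-K}f^2$. The lower bound then becomes an absolute constant times $\min\{w^2,e^K/t\}$. Dense networks with weights of order $d^{-1/2}$ have $K$ of order $\sqrt d$, and degree-free constants for typical networks of that kind remain open.

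**Other models and guarantees:** We have not treated continuous rate neurons, such as those of Max et al. (2024), or spiking neurons with a fixed refractory period. Theorem 2.4 takes the update direction $G$ as given and does not model the circuit that computes it. Our error is an average over synapses. We do not know whether the same rate holds for every synapse, or whether the term $n/(m\tau)$ is tight for this rule.

## APPENDIX

*Proof of Lemma 3.3.* Fix a compact interval of positive times that contains no switching time. In this proof only, constants may depend on the interval and on all parameters. Let $\varphi_\eta$ be the density of $\mathcal N(0,\eta I_{2m})$. Then

$$p_t(x,b,y)=\mathbb E\big[\mathbf 1\{x(t)=x,\ b(t)=b\}\,\varphi_{\eta_t}\big(y-(q(t),F(t))\big)\big].$$

Differentiating in $y$ gives $\nabla\log p(Z)=-(\xi,\xi')/\sqrt\eta$.

Discard the inputs of probability zero. The flip rates are bounded above and below, so every remaining pair $(x,b)$ has probability bounded away from zero on the interval. The flip counts have bounded moments of every order, and hence so do $q$ and $r$. It follows that $|\log p_t(x,b,y)|\le C(1+\|y\|^2)$.

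Between flips, $(\tilde q,\tilde F)$ moves with velocity

$$V=(-r,\dot F)+\frac{\dot\eta}{2\sqrt\eta}(\gamma,\gamma').$$

Dynkin's formula, applied to the expression for $p_t$, shows that $p_t$ is absolutely continuous in $t$ at each point, with

$$\partial_tp=\sum_i(P_i\circ T_i-P_i)-\operatorname{div}U,\qquad P_i=p\,\mathbb E[\lambda_i\mid Z],\qquad U=p\,\mathbb E[V\mid Z].$$

The functions $P_i$, $P_i\circ T_i$, $U$ and $\operatorname{div}U$ are mixtures of Gaussian densities and their derivatives. By the moment bounds, they are absolutely integrable against $1+\|y\|^2$, uniformly on the interval. By Fubini's theorem, $\int p\log p$ is then absolutely continuous, with derivative $\int\partial_tp\,\log p$.

The function $U\cdot\nabla\log p$ is integrable by Cauchy–Schwarz, so we may integrate by parts. Changing variables by $T_i$ in the jump terms gives

$$\frac d{dt}\mathbb E\log p(Z)=\sum_i\mathbb E\,\lambda_i\log\frac{p(T_iZ)}{p(Z)}-\frac1{\sqrt\eta}\,\mathbb E\big[V\cdot(\xi,\xi')\big].$$

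The same argument applies to $\tilde F$, which has no jumps, and gives

$$\frac d{dt}\mathsf h(\tilde F)=\frac1{\sqrt\eta}\,\mathbb E\Big[\Big(\dot F+\frac{\dot\eta}{2\sqrt\eta}\gamma'\Big)\cdot\xi''\Big].$$

Now $\Psi=\mathbb EH+\mathbb E\log p(Z)+\mathsf h(\tilde F)+\frac m2\log(2\pi e\eta)$. Apply Dynkin's formula to $\mathbb EH$, and use $\mathbb E[\gamma\cdot\xi]=\mathbb E\|\xi\|^2$ and its analogues for $\xi'$ and $\xi''$. Collecting terms gives $J_1+J_2+J_3+J_4$.

Finally, repeat the argument with $b$ omitted from $Z$ and $H$. It then applies across switching times, so the resulting free energy $\Psi^\circ$ is continuous on $(0,\infty)$. Since

$$\Psi-\Psi^\circ=-\mathbb E[b\cdot x]-\mathsf h(b\mid x,\tilde q,\tilde F)\in[-2Kn,\,Kn],$$

the oscillation of $\Psi$ at a switching time is at most $3Kn$. ∎
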